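# Reducible Centroid Clustering Methods for Non-Euclidean Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ward's clustering method amounts to dividing the Euclidean distance between two centroids by a function of the two cluster sizes. This weighting removes the reversals of the centroid method and makes it reducible, so that nearest neighbor chains apply. We determine the norms on $R^k$, $k\ge2$, for which some weighting by sizes has the same effect. Let $\sigma$ be the longest hypotenuse of a triangle whose legs are orthogonal unit vectors, in the sense of Birkhoff. If $\sigma<2$, an explicit weighting is reducible. If $\sigma=2$, every weighting admits reversals. Among the Minkowski metrics, exactly the Manhattan and Chebychev metrics fail.

We also determine how strong the weighting must be. For two clusters of size $a$, Ward's divisor has order $a^{-1/2}$. For any norm with $\sigma<2$, the least exponent that can replace $1/2$ is $\log_2(1/(2-\sigma))$, up to an absolute additive constant. For $k\ge3$ it is at least 1 for every non-Euclidean norm. It equals 1 for the $L_p$ metrics with $1.93\le p\le2.08$ and $p\ne2$, so it jumps at the Euclidean metric.

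**Keywords:** Birkhoff orthogonality; Centroid clustering method; Minkowski metric; Reducibility; Reversal; Ward's method.

## 1. Introduction

A sequential, agglomerative, hierarchical, nonoverlapping (SAHN) clustering method starts with $n$ singleton clusters and repeatedly unites a least dissimilar pair. The dissimilarity of that pair is the *level* of the agglomeration. A *reversal* occurs when a level is lower than the preceding one.

Day and Edelsbrunner (1984) describe two routes to quadratic algorithms for such methods. One uses nearest neighbor chains and requires the reducibility property of Bruynooghe (1978). The other serves centroid methods, which in general lack that property. It works for every norm on $R^k$, but it rests on a packing bound of order $3^k$. The minimum variance method of Ward (1963) combines the advantages of both: it represents a cluster by its centroid and size, and it is reducible. However, it is tied to the Euclidean metric. We ask which other norms have a method like Ward's.

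Fix a norm $\|\cdot\|$ on $R^k$, with $k\ge2$ throughout. We call it *Euclidean* if it comes from an inner product. Objects are points of $R^k$, with repetitions allowed, and $c_A$ is the arithmetic mean of a cluster $A$. A *weighting* is any symmetric positive function $\psi$ of two positive integers. It defines a SAHN method through the dissimilarity

$$d(A,B)=\frac{\|c_A-c_B\|}{\psi(|A|,|B|)}.$$

The choice $\psi=1$ gives the ordinary centroid method (UPGMC). The choice $\psi(a,b)=(1/a+1/b)^{1/2}$, with the Euclidean norm, gives the square root of Ward's criterion.

A weighting is *monotone* if no reversal occurs for any input and any resolution of ties. It is *reducible* if, for all disjoint clusters $A$, $B$ and $X$,

$$d(A,B)\le\min\{d(A,X),d(B,X)\}\quad\text{implies}\quad d(A\cup B,X)\ge\min\{d(A,X),d(B,X)\}.$$

Every reducible weighting is monotone. We measure how strongly a weighting postpones the agglomeration of large clusters by its *exponent*

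$$e(\psi)=\limsup_{a\to\infty}\frac{\log(1/\psi(a,a))}{\log a}.$$

The *critical exponent* $s^*$ of the norm is the infimum of $e(\psi)$ over all monotone weightings. Ward's weighting is reducible (Murtagh 1983) and has exponent $1/2$.

Milligan (1979) and Batagelj (1981) characterize monotonicity for methods given by the Lance–Williams recurrence. Their conditions do not settle our question, since in a general norm the sides of a triangle do not determine the lengths of its medians. Székely and Rizzo (2005), Lee and Willcox (2014), and Strauss and von Maltitz (2017) extend Ward's method by applying its recurrence to other dissimilarity matrices. Those methods no longer compare clusters through their centroids in $R^k$. De Amorim (2015) does retain representative points for the $L_p$ metric, using Minkowski centers and feature weights, and evaluates the method experimentally. We know of no earlier reducible weighting for a non-Euclidean norm, nor of a proof that none exists for some norm.

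Section 2 introduces the geometric constant that decides the question. Section 3 constructs reducible weightings, and section 4 derives restrictions that hold for every monotone weighting. Section 5 combines these into a characterization. Table 1 shows the outcome for the Minkowski metrics.

**TABLE 1. Critical Exponents of the Minkowski Metrics, $k\ge2$**

| Metric | Critical exponent |
|---|---|
| $L_1$, $L_\infty$ | no monotone weighting exists |
| $L_2$ | $1/2$ |
| $L_p$, $1.93\le p\le2.08$, $p\ne2$ | $1$ |
| every other $L_p$ | between $\max\{1,\log_2p^*-3\}$ and $\log_2p^*+8$ |

NOTE: $p^*=\max\{p,\,p/(p-1)\}$. Each upper bound is attained by a reducible weighting that does not depend on $k$.

## 2. Right Triangles in k Dimensions

A linear functional $f$ *norms* a vector $m\neq0$ if $f$ has dual norm 1 and $f(m)=\|m\|$. Following Birkhoff (1935), $m$ is *orthogonal* to $z$, written $m\perp z$, if $\|m+tz\|\ge\|m\|$ for all real $t$. For $m\ne0$ this holds exactly when some functional norming $m$ vanishes at $z$. The relation need not be symmetric. Define

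$$\sigma=\max\{\|m+z\|:\ \|m\|=\|z\|=1,\ m\perp z\}.$$

This is the value $\zeta^+(1)$ of the hypotenuse modulus of Ivanov and Martini (2017); see also Joly (1969). Clearly $1\le\sigma\le2$, and $\sigma=\sqrt2$ for a Euclidean norm.

We have $\sigma=2$ exactly when the unit sphere contains a segment joining two orthogonal vectors. This cannot happen for a strictly convex norm. Nor can it happen for a smooth norm, because a functional norming $m+z$ would then be the only one norming $m$, and it would not vanish at $z$. In the plane, $\sigma=2$ when the unit ball is a square or a regular hexagon, while $\sigma<2$ for a regular octagon.

For $0\le\theta\le1$ and $r,t\ge0$, put

$$\Phi_\theta(r,t)=r+t-\theta\min\{r,t\}=\max\{r+(1-\theta)t,\ t+(1-\theta)r\}.$$

This function is nondecreasing in $r$ and in $t$.

**Lemma 2.1** *Let $0\le\eta\le2-\sigma$. Suppose that a point of the segment from $u$ to $v$ has norm $\rho<\min\{\|u\|,\|v\|\}$. Then $\|v-u\|=\ell_1+\ell_2$ for some $\ell_1,\ell_2\ge0$ with*

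$$\|u\|\le\Phi_\eta(\rho,\ell_1),\qquad\|v\|\le\Phi_\eta(\rho,\ell_2).$$

*Proof.* Suppose $m\perp z$ and let $r=\min\{\|m\|,\|z\|\}$. Split a part of length $r$ from each vector. These two parts have a sum of norm at most $\sigma r$, and the remainders have total length $\|m\|+\|z\|-2r$. Hence $\|m+z\|\le\Phi_\eta(\|m\|,\|z\|)$.

Now let $m$ be a point of least norm on the line through $u$ and $v$. By convexity it lies between them. It satisfies $\|m\|\le\rho$ and is orthogonal to $u-m$ and to $v-m$. Take $\ell_1=\|u-m\|$ and $\ell_2=\|v-m\|$. ●

One Euclidean centroid agglomeration can lower the level by the factor $\sqrt3/2$ (see, for example, Bateni et al. 2025). As a first use of $\sigma$, we show that such losses accumulate only to a bounded depth.

**Theorem 2.2** *If the ordinary centroid method agglomerates at level $h$, then all later levels are at least $h/\sigma$.*

*Proof.* We may assume $h=1$. We maintain one marked cluster, such that the unmarked centroids are at distance at least 1 from each other and at least $1/\sigma$ from the marked one. Just before the given agglomeration, any cluster can be marked.

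If the next agglomeration avoids the marked cluster, its level is at least 1. All distances are then at least 1, and the mark can be moved. So assume that the marked cluster $A$ is united with $B$. For another cluster $X$, put $u=c_A-c_X$ and $v=c_B-c_X$. Then $\|u\|\ge\|v-u\|\ge1/\sigma$ and $\|v\|\ge1$.

Suppose that $\rho=\|c_{A\cup B}-c_X\|<1/\sigma$. Lemma 2.1 with $\eta=2-\sigma$ gives $\ell_1+\ell_2\le\|u\|\le\rho+\ell_1$. Thus $\ell_2\le\rho$, and $\|v\|\le\Phi_\eta(\rho,\rho)=\sigma\rho<1$, a contradiction. We can therefore mark $A\cup B$. ●

The bound is attained for $L_1$ by the points $(1,0),(-1,0),(0,1)$, and for $L_\infty$ by $(1,1),(-1,-1),(1,-1)$. For $L_2$ it is approached as $k$ grows, since a regular simplex with unit edges has levels $((j+1)/(2j))^{1/2}$, $1\le j\le k$.

Call a pair $(m,z)$ of unit vectors *descending* if $\|m+tz\|<1$ for some $t>0$. This is an open condition. By convexity, a descending pair has constants $c>0$ and $0<t_0\le1$ such that

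$$\|m+tz\|\le1-ct\qquad(0\le t\le t_0).\tag{1}$$

**Lemma 2.3** *(i) Every pair of unit vectors $m\perp z$ is a limit of descending pairs.*

*(ii) If orthogonality is not symmetric, there are a descending pair $(m,z)$ and a functional $g$ norming $z$ with $g(m)>0$.*

*Proof.* (i) Let $f$ norm $m$, with $f(z)=0$. For small $\epsilon>0$ put $z'=z-\epsilon m$ and $m'=m-\epsilon z'$. Then $\|m'\|\ge f(m')=1+\epsilon^2>\|m'+\epsilon z'\|$. Normalize $m'$ and $z'$, and let $\epsilon\to0$.

(ii) Choose unit vectors with $z\perp y$ but not $y\perp z$. After changing the sign of $z$ if necessary, $(y,z)$ is descending. Let $g$ norm $z$, with $g(y)=0$. Let $m$ be the normalization of $y+\epsilon z$ for small $\epsilon>0$. ●

We need three known results.

**Proposition 2.4** *(i) (Day 1947; James 1947). If $k\ge3$ and orthogonality is symmetric, then the norm is Euclidean.*

*(ii) (Nordlander 1960; Ivanov and Martini 2017, Lemma 3). For every norm and every $r>1/2$, there are $u,v$ with $\|u\|=\|v\|=r$, $\|u-v\|=1$ and $\|(u+v)/2\|\le(r^2-1/4)^{1/2}$.*

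*(iii) (Ball, Carlen and Lieb 1994). For $1<q\le2$, unit vectors of $L_q$ satisfy $\|y+z\|^2+(q-1)\|y-z\|^2\le4$.*

For $1<p<\infty$, the only functional norming a unit vector $y$ of $L_p$ is $f_y(z)=\sum_i\operatorname{sgn}(y_i)|y_i|^{p-1}z_i$. The difference $f_y(z)-f_z(y)$ is studied by Fitzpatrick and Reznick (1983) under the name *skewness*. A rough estimate of it will suffice.

**Lemma 2.5** *For $L_1$ and $L_\infty$, $\sigma=2$. For $L_p$ with $1<p<\infty$:*

*(i) $1/(6p^*)\le2-\sigma\le2/p^*$;*

*(ii) $|f_y(z)-f_z(y)|\le2(p^*-2)/\mathrm e$ for all unit vectors $y,z$;*

*(iii) orthogonality is not symmetric unless $p=2$.*

*Proof.* In the first two coordinates, take the orthogonal pair $(1,0),(0,1)$ if $p\le2$, and the normalizations of $(1,1),(1,-1)$ if $p\ge2$. These show that $\sigma\ge2^{1-1/p^*}\ge2-2/p^*$. This includes $p=1$ and $p=\infty$, where $p^*=\infty$.

For the rest of (i), put $\eta=2-\sigma$ and $q=\min\{p,p/(p-1)\}$. Let $m\perp z$ attain $\sigma$. If $p\le2$, apply Proposition 2.4(iii) to $m$ and $z$, noting that $\|m-z\|\ge1$. If $p>2$, let $f$ norm $m$ and let $g$ norm $m+z$. Then $f(z)=0$ and $g(m),g(z)\ge1-\eta$. In the dual space $L_q$ we obtain $\|f+g\|\ge2-\eta$ and $\|f-g\|\ge1-\eta$, and we apply the proposition to $f$ and $g$. In both cases

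$$(2-\eta)^2+(q-1)(1-\eta)^2\le4.$$

Hence $4\eta\ge(q-1)-2\eta$, so that $6\eta\ge q-1>1/p^*$.

(ii) Let $M$ and $tM$, with $0\le t\le1$, be the larger and smaller of $|y_i|$ and $|z_i|$. Coordinate $i$ contributes at most $M^p|t-t^{p-1}|$, and the values $M^p$ sum to at most 2. For $p\ge2$ we have $0\le t-t^{p-1}\le(p-2)\,t\ln(1/t)\le(p-2)/\mathrm e$. For $p<2$, apply the same estimate to $t^{p-1}$ and $p^*$.

(iii) With $t=1/2$, the vector $(1,t)$ is orthogonal to $(t^{p-1},-1)$. The reverse relation requires $t^{(p-1)^2}=t$. ●

## 3. Two Reducible Centroid SAHN Clustering Methods

Consider sizes $a,b,x$ and vectors $u,v$. From now on write $w=v-u$ and $\lambda=b/(a+b)$. We compare the hypothesis

$$\|w\|\le\psi(a,b),\qquad\|u\|\ge\psi(a,x),\qquad\|v\|\ge\psi(b,x)\tag{2}$$

with the conclusion

$$\|u+\lambda w\|\ge\psi(a+b,x).\tag{3}$$

**Lemma 3.1** *(i) If (2) always implies (3), then $\psi$ is reducible.*

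*(ii) If $\psi$ is monotone, then (2) implies (3) whenever $\|w\|=\psi(a,b)$.*

*Proof.* (i) There is nothing to prove if $\min\{d(A,X),d(B,X)\}=0$. Otherwise scale this minimum to 1, and take $u=c_A-c_X$ and $v=c_B-c_X$.

(ii) Place $x$ objects at the origin, $a$ objects at $u$ and $b$ objects at $v$. These three sites are distinct, and the objects at each site are united first, at level 0. The clusters at $u$ and $v$ may then be united at level 1. Inequality (3) says that the last level is at least 1. ●

**Theorem 3.2** *Let $0<\eta\le2-\sigma$ and $s\ge5+\log_2(1/\eta)$. Then the weighting*

$$\psi(a,b)=\frac1{\min\{a,b\}^s}+\frac{1-\eta/2}{\max\{a,b\}^s}$$

*is reducible.*

*Proof.* Write $\Phi=\Phi_{\eta/2}$, so that $\psi(a,b)=\Phi(a^{-s},b^{-s})$. Assume (2). By symmetry let $a\ge b$, and put

$$\alpha=a^{-s},\qquad\beta=b^{-s},\qquad\xi=x^{-s},\qquad\gamma=(a+b)^{-s}.$$

Then $\lambda\le1/2$ and $\gamma=\lambda^s\beta<\alpha\le\beta$.

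Suppose that $\rho=\|u+\lambda w\|<\Phi(\gamma,\xi)$. Then $\rho<\gamma+\xi$, and $\rho$ is less than both $\|u\|$ and $\|v\|$. Lemma 2.1 gives

$$\Phi(\alpha,\xi)\le\Phi_\eta(\rho,\ell_1),\qquad\Phi(\beta,\xi)\le\Phi_\eta(\rho,\ell_2),\tag{4}$$

where $\ell_1+\ell_2=\|w\|\le\alpha+\beta-\eta\alpha/2$. At least one of the following cases applies.

*Case 1: $\lambda\beta\le4\alpha$.* Here $\gamma=\lambda^{s-1}\cdot\lambda\beta\le2^{3-s}\alpha\le\eta\alpha/4$, so $\ell_1+\ell_2\le\alpha+\beta-2\gamma$. Thus one of the pairs $(\zeta,\ell)=(\alpha,\ell_1),(\beta,\ell_2)$ has $\ell\le\zeta-\gamma$. For that pair,

$$\rho+(1-\eta)\ell<\xi+\gamma+(1-\eta)\zeta\le\xi+(1-\eta/2)\zeta,$$

$$\ell+(1-\eta)\rho\le\zeta-\gamma+(1-\eta)(\gamma+\xi)<\zeta+(1-\eta/2)\xi.$$

Hence $\Phi_\eta(\rho,\ell)<\Phi(\zeta,\xi)$, contrary to (4).

*Case 2: $\eta\min\{\beta,\xi\}>4\alpha$.* Since $\rho\le\xi+\alpha$ and $\ell_2\le\beta+\alpha$,

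$$\Phi_\eta(\rho,\ell_2)\le\Phi_\eta(\xi,\beta)+2\alpha=\Phi(\beta,\xi)-\tfrac\eta2\min\{\beta,\xi\}+2\alpha<\Phi(\beta,\xi).$$

This again contradicts (4).

*Case 3: $\lambda\beta>4\alpha$ and $\eta\min\{\beta,\xi\}\le4\alpha$.* Now $\|v\|\ge\beta+\xi-2\alpha$ and $(1-\lambda)\|w\|\le(1-\lambda)\beta+\alpha$. Therefore

$$\rho\ge\|v\|-(1-\lambda)\|w\|\ge\xi+\lambda\beta-3\alpha>\xi+\gamma,$$

which is also a contradiction. So (3) holds, and Lemma 3.1(i) applies. ●

For norms of small skewness, a much milder weighting suffices.

**Theorem 3.3** *Suppose that each unit vector $y$ is assigned a norming functional $f_y$, with $f_{-y}=-f_y$, and that $|f_y(z)-f_z(y)|\le1/16$ for all unit vectors $y,z$. Then the weighting*

$$\psi(a,b)=\left(\frac1{a^2}+\frac1{b^2}+\frac1{2ab}\right)^{1/2}$$

*is reducible.*

*Proof.* We first derive an approximate law of cosines. Put $\mu=1/16$, and for unit vectors $m,z$ put $\omega=\omega(m,z)=(f_m(z)+f_z(m))/2$. Let $y=m+tz$. The convex function $t\mapsto\|y\|$ has derivative $f_{y/\|y\|}(z)$ almost everywhere. So for almost all $t\geq0$,

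$$\frac12\frac{d}{dt}\|y\|^2\le f_z(y)+\mu\|y\|\le\omega+\frac\mu2+t+\mu(1+t).$$

Integration gives $\|m+tz\|^2\le1+t^2+2t(\omega+2\mu)$ for $0\le t\le1$. Since $\omega$ is symmetric, homogeneity yields

$$\|rm+tz\|^2\le r^2+t^2+2rt\,(\omega(m,z)+1/8)\qquad(r,t\ge0).\tag{5}$$

Now assume (2). Put $h=u+\lambda w$, $\rho=\|h\|$ and $\ell=\|w\|$. Apply (5) to $u=h-\lambda w$ and to $v=h+(1-\lambda)w$. Because $\omega(m,-z)=-\omega(m,z)$, the terms in $\omega$ cancel in the weighted sum

$$(1-\lambda)\|u\|^2+\lambda\|v\|^2\le\rho^2+\lambda(1-\lambda)(\ell^2+\rho\ell/2).\tag{6}$$

If $h=0$ or $w=0$, then (6) holds with equality.

Put $\gamma=1/(a+b)$ and $\xi=1/x$. From (2) we obtain

$$(1-\lambda)\|u\|^2+\lambda\|v\|^2\ge\frac1{ab}+\xi^2+\gamma\xi,$$

$$\lambda(1-\lambda)\ell^2\le\frac1{ab}-\frac32\gamma^2,\qquad\lambda(1-\lambda)\ell\le\gamma.$$

Substitution in (6) gives $\rho^2+\gamma\rho/2\ge\xi^2+\gamma\xi+3\gamma^2/2$. On the other hand, $R=\psi(a+b,x)$ satisfies $R^2=\gamma^2+\xi^2+\gamma\xi/2$ and $R\le\gamma+\xi$. Hence $R^2+\gamma R/2\le\xi^2+\gamma\xi+3\gamma^2/2$. It follows that $\rho\ge R$, which is (3). ●

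Both weightings are homogeneous in the sizes. As with Ward's method, replicating every object equally often therefore only rescales the positive levels.

## 4. Restrictions on Monotone Weightings

In this section $\psi$ is an arbitrary monotone weighting. We assume neither homogeneity nor any other regularity. To *test* the sizes $(a,b,x)$ means to apply Lemma 3.1(ii) to them.

**Lemma 4.1** *For all sizes $a,b,x$:*

*(i) $\psi(b,x)\ge\psi(b,b)/2$;*

*(ii) $\psi(a,1)\le\psi(1,1)$;*

*(iii) $\psi(2b,2b)\le\psi(b,b)/\sqrt2$.*

*Proof.* (i) Otherwise, testing $(b,b,x)$ with $v=-u$ of norm $\psi(b,b)/2$ gives $\psi(2b,x)\le0$.

(ii) Use induction on $a$. Since $k\ge2$, there are $u,v$ of norm $\psi(1,1)$ at distance $\psi(a,1)$. Testing $(a,1,1)$ gives $\psi(a+1,1)\le\|u+\lambda w\|\le\psi(1,1)$.

(iii) Scale so that $\psi(b,b)=1$, and use the vectors of Proposition 2.4(ii). Testing $(b,b,b)$ with $r=1$ gives $\psi(2b,b)\le\sqrt3/2$. Testing $(b,b,2b)$ with $r=\sqrt3/2$ then gives the claim. ●

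The remaining arguments exploit the slow drift of a large cluster. Its $j$-th absorption of a cluster of fixed size moves its centroid by an amount of order $1/j$, and these amounts have a divergent sum.

**Lemma 4.2** *For every $b$ and every $0<\sigma'<\sigma$, there is an $x$ with $\psi(b,x)<\psi(b,b)/\sigma'$.*

*Proof.* By Lemma 2.3(i) there is a descending pair $(m,z)$ with $\|m+z\|>\sigma'$. Suppose that $r_j=\psi(jb,b)\ge\psi(b,b)/\sigma'$ for all $j$. Take $u=r_jm$ and $w=r_jz$. Since $\|u+w\|\ge\psi(b,b)$, we may test $(jb,b,b)$. By (1), for all large $j$,

$$r_{j+1}\le r_j\left\|m+\frac z{j+1}\right\|\le r_j\left(1-\frac c{j+1}\right).$$

Hence $r_j\to0$, a contradiction. ●

**Theorem 4.3** *Every monotone weighting satisfies $\psi(2b,2b)\le4(2-\sigma)\,\psi(b,b)$ for all $b$. In particular, no monotone weighting exists if $\sigma=2$.*

*Proof.* By Lemma 4.1(iii) we may assume $2-\sigma<1/2$. Scale so that $\psi(b,b)=1$, and fix $\eta$ with $2-\sigma<\eta\le1/2$. Lemma 4.2 provides an $x$ with $\psi(b,x)<1/(2-\eta)$.

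Let the unit vectors $m\perp z$ attain $\sigma$, and let $g$ norm $m+z$. Write $g(m)=1-\eta_1$ and $g(z)=1-\eta_2$. Then $\eta_1,\eta_2\ge0$ and $\eta_1+\eta_2\le\eta$. Define

$$u_0=-m+2\eta z,\qquad v_0=(1-\eta)m+2\eta z.$$

Orthogonality gives $\|u_0\|\ge1$, and

$$\|v_0\|\ge g(v_0)=1+\eta-(1-\eta)\eta_1-2\eta\eta_2\ge1.$$

Moreover $\|v_0-u_0\|=2-\eta$ and $\|(u_0+v_0)/2\|\le5\eta/2$. Divide both vectors by $2-\eta$ and test $(b,b,x)$. This gives

$$\psi(2b,x)\le\frac{5\eta}{2(2-\eta)}\le2\eta.$$

By Lemma 4.1(i), $\psi(2b,2b)\le4\eta$. Now let $\eta$ decrease to $2-\sigma$. ●

**Theorem 4.4** *If orthogonality is not symmetric, then every monotone weighting satisfies $\psi(a,a)=O(1/a)$.*

*Proof.* Scale so that $\psi(1,1)=1$. By Lemma 4.1, $1/2\le\psi(a,1)\le1$ for all $a$. Take $m,z,g$ from Lemma 2.3(ii), take $c,t_0$ from (1), and put $K=1/t_0\ge1$. Define

$$R_1=K,\qquad R_{a+1}=\max\left\{R_a-\frac c{2(a+1)},\ \frac K{a+1}\right\}.$$

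We have $R_a\ge K/a$ for all $a$. Equality holds infinitely often, because the harmonic series diverges. If it holds at some $a\ge2K/c$, then it also holds at $a+1$. Thus $R_a=K/a$ for all large $a$.

Fix $N$, and choose $x$ such that

$$\psi(1,x)\le\inf_a\psi(1,a)+g(m)K/N.$$

We show by induction that $\psi(a,x)\le R_a$ for $a\le N$. For $a=1$ we have $\psi(1,x)\le1\le K$. Given the claim for some $a<N$, put $u=R_am$ and $w=\psi(a,1)z$. Then

$$\|u+w\|\ge g(u+w)=R_a\,g(m)+\psi(a,1)\ge\psi(1,x),$$

so we may test $(a,1,x)$. The number $t=\psi(a,1)/((a+1)R_a)$ is at most $t_0$. Hence by (1),

$$\psi(a+1,x)\le R_a\|m+tz\|\le R_a-\frac{c\,\psi(a,1)}{a+1}\le R_{a+1}.$$

This completes the induction. Lemma 4.1(i) now gives $\psi(N,N)\le2\psi(N,x)\le2R_N$, and $R_N=K/N$ for large $N$. ●

## 5. Norms That Admit a Reducible Method

**Theorem 5.1** *For a norm on $R^k$, $k\ge2$, the following are equivalent:*

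*(i) some weighting is monotone;*

*(ii) some weighting is reducible;*

*(iii) $\sigma<2$, that is, no segment on the unit sphere joins two orthogonal vectors.*

*When these conditions hold,*

$$\max\left\{\frac12,\ \log_2\frac1{2-\sigma}-2\right\}\le s^*\le\log_2\frac1{2-\sigma}+5.$$

*Moreover, $s^*=1/2$ for a Euclidean norm, whereas $s^*\ge1$ if orthogonality is not symmetric. The latter case includes every non-Euclidean norm with $k\ge3$.*

*Proof.* Condition (ii) implies (i). Theorem 4.3 shows that (i) implies (iii). Theorem 3.2 with $\eta=2-\sigma$ shows that (iii) implies (ii), and it gives the upper bound.

If $\psi(2b,2b)\le\theta\,\psi(b,b)$ for all $b$, then $e(\psi)\ge\log_2(1/\theta)$. So Lemma 4.1(iii) and Theorem 4.3 give the lower bound. Ward's weighting attains $1/2$. The last assertions follow from Theorem 4.4 and Proposition 2.4(i). ●

**Corollary 5.2** *For $k\ge2$, the metric $L_p$ has a reducible weighting if and only if $1<p<\infty$, and its critical exponent is as stated in Table 1.*

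*Proof.* Combine Theorem 5.1 with Lemma 2.5. For a weighting independent of $k$, use Theorem 3.2 with $\eta=1/(6p^*)$ and $s=8+\log_2p^*$. If $1.93\le p\le2.08$, then $p^*\le2.08$ and $2(p^*-2)/\mathrm e<1/16$. Theorem 3.3 then gives a reducible weighting of exponent 1. ●

An obvious imitation of Ward's criterion multiplies the $r$-th power of the $L_p$ distance between centroids by $ab/(a+b)$. This corresponds to a weighting of exponent $1/r$. By Corollary 5.2, it admits reversals whenever $p\ne2$ and $r>1$.

When a dissimilarity is reducible and depends only on the two clusters, nearest neighbor chains compute a hierarchy of the method with $O(n^2)$ dissimilarity evaluations (Murtagh 1983; see Müllner 2011 for the treatment of ties). Here it is enough to store centroids and sizes. Counting operations on real numbers at unit cost, we obtain the following.

**Corollary 5.3** *If the norm can be evaluated in $O(k)$ time, then the methods of Theorems 3.2 and 3.3 can be computed in $O(kn^2)$ time and $O(kn)$ space, with constants independent of $k$.*

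## 6. Conclusion

Weighting by cluster sizes can make the centroid method reducible for every smooth or strictly convex norm, but not for the Manhattan or Chebychev metric. The resulting methods have quadratic algorithms with no packing factor. They are different methods from the ordinary centroid method, and they favor the agglomeration of small clusters. For non-Euclidean norms with $k\ge3$, every monotone weighting has at least twice the exponent of Ward's. We have not evaluated the methods on data.

Three questions remain open. First, we know the critical exponent of $L_p$ exactly only near $p=2$. It would be interesting to find the full set of $p$ for which it equals 1.

Second, Theorem 4.4 does not cover the non-Euclidean norms in the plane that have symmetric orthogonality, the Radon norms. We do not know whether their critical exponents can lie strictly between $1/2$ and 1.

Third, our restrictions concern clusters represented by their means. Whether a reducible weighting exists for other representatives, such as coordinatewise medians under the Manhattan metric, is a separate problem.

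## References

BALL, K., CARLEN, E.A., and LIEB, E.H. (1994), "Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms," *Inventiones Mathematicae*, 115, 463-482.

BATAGELJ, V. (1981), "Note on Ultrametric Hierarchical Clustering Algorithms," *Psychometrika*, 46, 351-352.

BATENI, M., DHULIPALA, L., FLETCHER, W., GOWDA, K.N., HERSHKOWITZ, D.E., JAYARAM, R., and ŁĄCKI, J. (2025), "Parallel Hierarchical Agglomerative Clustering in Low Dimensions," arXiv:2507.20047.

BIRKHOFF, G. (1935), "Orthogonality in Linear Metric Spaces," *Duke Mathematical Journal*, 1, 169-172.

BRUYNOOGHE, M. (1978), "Classification Ascendante Hiérarchique des Grands Ensembles de Données: un Algorithme Rapide Fondé sur la Construction des Voisinages Réductibles," *Les Cahiers de l'Analyse des Données*, III, 7-33.

DAY, M.M. (1947), "Some Characterizations of Inner-Product Spaces," *Transactions of the American Mathematical Society*, 62, 320-337.

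DAY, W.H.E., and EDELSBRUNNER, H. (1984), "Efficient Algorithms for Agglomerative Hierarchical Clustering Methods," *Journal of Classification*, 1, 7-24.

DE AMORIM, R.C. (2015), "Feature Relevance in Ward's Hierarchical Clustering Using the $L_p$ Norm," *Journal of Classification*, 32, 46-62.

FITZPATRICK, S., and REZNICK, B. (1983), "Skewness in Banach Spaces," *Transactions of the American Mathematical Society*, 275, 587-597.

IVANOV, G., and MARTINI, H. (2017), "New Moduli for Banach Spaces," *Annals of Functional Analysis*, 8, 350-365; numbering as in arXiv:1609.01587.

JAMES, R.C. (1947), "Inner Products in Normed Linear Spaces," *Bulletin of the American Mathematical Society*, 53, 559-564.

JOLY, J.L. (1969), "Caractérisations d'Espaces Hilbertiens au Moyen de la Constante Rectangle," *Journal of Approximation Theory*, 2, 301-311.

LEE, A., and WILLCOX, B. (2014), "Minkowski Generalizations of Ward's Method in Hierarchical Clustering," *Journal of Classification*, 31, 194-218.

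MILLIGAN, G.W. (1979), "Ultrametric Hierarchical Clustering Algorithms," *Psychometrika*, 44, 343-346.

MÜLLNER, D. (2011), "Modern Hierarchical, Agglomerative Clustering Algorithms," arXiv:1109.2378.

MURTAGH, F. (1983), "A Survey of Recent Advances in Hierarchical Clustering Algorithms," *Computer Journal*, 26, 354-359.

NORDLANDER, G. (1960), "The Modulus of Convexity in Normed Linear Spaces," *Arkiv för Matematik*, 4, 15-17.

STRAUSS, T., and VON MALTITZ, M.J. (2017), "Generalising Ward's Method for Use with Manhattan Distances," *PLoS ONE*, 12, e0168288.

SZÉKELY, G.J., and RIZZO, M.L. (2005), "Hierarchical Clustering via Joint Between-Within Distances: Extending Ward's Minimum Variance Method," *Journal of Classification*, 22, 151-183.

WARD, Jr., J.H. (1963), "Hierarchical Grouping to Optimize an Objective Function," *Journal of the American Statistical Association*, 58, 236-244.
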